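\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\allowdisplaybreaks

\title{\LARGE \bf An Actuator Threshold for Memoryless Neural Network Control under Arbitrarily Large Constant Column Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedforward neural network controller has no memory in which to learn an unknown plant. This work determines, up to one borderline case, when such a controller can nevertheless withstand constant interval uncertainty of any prescribed size in $p$ entire columns of the state matrix. The plant is linear and discrete-time, with $n$ measured states and a known input matrix of rank $m$. If $m\le p$, no memoryless feedback is robustly stabilizing once the intervals are wide enough. If $m>p$ and $n\ge p+2$, then for almost every nominal plant and every interval radius, one ReLU network with two hidden layers stabilizes the whole family globally and exponentially. For $m\ge p+2$, genericity is replaced by a necessary and sufficient rank condition. By comparison, linear and differentiable controllers tolerate a radius of at most $2$, and a common quadratic Lyapunov function requires a radius below $1$. The construction stores information in two states of the plant itself. No bound on network width or overshoot is claimed.
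\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the theory of Neural Network Control Systems (NNCSs) concerns verification: a network is given, and its feedback loop is to be proved stable. Quadratic constraints reduce this task to Linear Matrix Inequalities (LMIs) \cite{fazlyab,yin}. Zhang and Xu \cite{zhang} obtained such LMIs for a discrete-time plant with constant interval matrix uncertainty under a feedforward network. Behind their work lies a question of existence: how much interval uncertainty can a feedforward network tolerate at all?

Controllers with memory can tolerate very large constant uncertainty. They may search through candidate gains \cite{martensson,fu} or estimate the parameters, and exponential stability is attainable \cite{miller}. Shakouri, Heidema and van Waarde \cite{shakouri} recently showed that robust stabilization in discrete time requires, in general, feedback that is both nonlinear and dynamic. They also constructed a switching controller of low order. The benefits and limits of linear memory are studied in \cite{zeng}. For static nonlinear feedback, advantages over linear feedback are known under time-varying uncertainty \cite{petersen,blanchini}, and there are simultaneous stabilization results for countable families in continuous time \cite{homockqai}. A static ReLU law can also achieve a lower cost than every linear controller under actuator constraints \cite{calafiore}. These results do not say when a continuous memoryless law can handle a continuum of plants of any prescribed size.

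In this work, we study that question when the uncertainty fills some columns of the state matrix and the input matrix is known. The answer depends on whether there are more inputs than uncertain columns. A spare input can write into a part of the state that the uncertainty does not read, and two such states are enough for any number of unknown parameters. Searching through gains until one works is the idea of \cite{martensson,fu}, and passing information through the plant goes back at least to \cite{witsenhausen}. The new difficulty is continuity. A network cannot switch, and interpolating a switching rule can create trajectories that grow while remaining between two modes forever. We use an induction, related to sliding modes \cite{utkin} and backstepping \cite{krstic}, that makes the undecided trajectories follow a stable system of lower order.

The contributions are the following: (i) we give a structural condition under which feedforward ReLU networks have an infinite robustness margin; (ii) we prove a converse for all memoryless maps, which makes the threshold on the number of inputs exact for generic plants with $n\ge p+2$; (iii) we show that smooth networks, linear dynamic controllers and the certificates of \cite{zhang} all have margins bounded by absolute constants. Section \ref{sec:pre} formulates the problem and proves (iii). Section \ref{sec:main} presents the main theorem, and Section \ref{sec:chain} contains the construction on which it rests. Section \ref{sec:ex} gives two examples, and Section \ref{sec:concl} concludes.

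\textit{Notation:}
The symbols $|\cdot|$ and $\|\cdot\|$ denote the maximum norm and its induced matrix norm. The ReLU function is $[t]_+=\max(t,0)$. The value of a signal $x$ at the next time step is $x^+$. A map $f$ is \emph{homogeneous} if $f(tx)=tf(x)$ for all $t\ge0$. A family of systems is \emph{uniformly exponentially stable} if there are $c_0>0$ and $\gamma\in(0,1)$ such that $|x(t)|\le c_0\gamma^t|x(0)|$ for all members, all initial states and all $t\geq 0$.

\section{Preliminary}\label{sec:pre}

\subsection{Problem statement}

Consider the uncertain plant
\begin{equation}\label{plant}
x^+=(A_0+\Delta C)x+Bu,\qquad |\Delta(i,j)|\le r,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, and $\Delta\in\R^{n\times p}$ is constant and unknown. The matrix $C$ consists of $p\ge1$ distinct rows of $I_n$. Thus the state matrix is an interval matrix with center $A_0$ and radius $r$ in $p$ columns. The matrix $B$ is known and, without loss of generality, has rank $m$.

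A map $\pi:\R^n\to\R^m$ \emph{robustly stabilizes} \eqref{plant} if, under $u=\pi(x)$, the origin is Lyapunov stable for each $\Delta$, and one neighborhood of the origin is attracted to it for all $\Delta$. This is the property certified in \cite{zhang}. The \emph{margin} of a class of controllers is the supremum of the radii $r$ for which the class contains a robustly stabilizing controller. The controller may depend on $r$.

The problem addressed here is the following: \emph{For which $(A_0,B,C)$ do feedforward networks, or memoryless maps in general, have an infinite margin?}

\subsection{Limits of smooth controllers and of LMI certificates}

The next result applies to networks with tanh or sigmoid activations, among others. Its first part uses the conformal mapping method of \cite{khargonekar}.

\begin{proposition}\label{prop:limits}
For every $(A_0,B,C)$, the following hold.

a) If \eqref{plant} is robustly stabilized by a map that is differentiable at the origin, or by a linear time-invariant dynamic controller, then $r\le2$.

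b) If, under some map $\pi$, a function $V(x)=x^\top Px$ with $P\succ0$ strictly decreases on $\{0<V\le1\}$ for all $\Delta$, then $r<1$.
\end{proposition}

\begin{IEEEproof}
Let $j$ be an uncertain column. Perturb only the entry $(j,j)$ of the state matrix, by $\delta\in[-r,r]$.

a) Let $\mathcal A$ be the closed-loop Jacobian at the origin for $\delta=0$, and let $T(\lambda)=\lambda^{-1}+O(\lambda^{-2})$ be the entry $(j,j)$ of $(\lambda I-\mathcal A)^{-1}$. Stability excludes eigenvalues with $|\lambda|>1$ for every $\delta$. On that domain, $T$ is therefore analytic and $1-\delta T\ne0$. Hence $(1+rT)/(1-rT)$ omits $(-\infty,0]$. Its principal square root $1+r\lambda^{-1}+\cdots$ has positive real part, so Carath\'eodory's coefficient bound gives $r\le2$.

b) Let $x$ minimize $V$ subject to $|x_j|\ge\eta$, with $\eta>0$ so small that $V(x)\le1$. One of the choices $\delta=\pm r$ gives $|x_j^+|\ge r|x_j|$. If $r\ge1$, this implies $V(x^+)\ge V(x)$, a contradiction.
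\end{IEEEproof}

Each LMI condition of \cite{zhang}, including the vertex condition, yields a function $V$ as in b). All of them are therefore infeasible for $r\ge1$, whatever the network.

\subsection{Structure of the nominal plant}

Two invariants of the nominal plant will be used. The first is the rank condition
\begin{equation}\label{Z}
\operatorname{rank}\mat{\lambda I-A_0&B\\ C&0}=n+p\quad\text{for all }|\lambda|\ge1 .
\end{equation}
The second is the subspace $\cR$ of all states visited by trajectories of $x^+=A_0x+Bu$ with $x(0)=0$ and $Cx(t)=0$ for all $t\ge0$. This is the largest controllability subspace in $\ker C$.

A \emph{chain} of length $\nu$ is the system $\xi_1^+=\xi_2,\dots,\xi_{\nu-1}^+=\xi_\nu$, in which $\xi_\nu^+$ equals the input of the chain if it has one, and zero otherwise. Its output, if it has one, is $\xi_1$.

\begin{lemma}\cite{morse}\label{lem:morse}
There are invertible matrices $T,G,S$ and matrices $F,L$ such that $\big(T(A_0+BF+LC)T^{-1},\,TBG,\,SCT^{-1}\big)$ is the direct sum of four possibly empty blocks:

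(B1) a system with no inputs and no outputs;

(B2) chains with an input and no output;

(B3) chains with an output and no input;

(B4) chains with an input and an output.
\end{lemma}

These transformations preserve the rank in \eqref{Z} and carry $\cR$ onto the state space of (B2). Blocks (B2) and (B4) contribute full row rank for every $\lambda$, whereas (B3) never does. Hence \eqref{Z} holds if and only if (B3) is empty and (B1) is Schur stable. In that case (B4) has $p$ chains and (B2) has $m-p$ chains.

The matrix $F$ can be absorbed into the feedback. The matrix $L$ can be absorbed into the uncertainty, through the affine bijection $\Delta\mapsto T(\Delta-L)S^{-1}$. Whether the margin is infinite can therefore be decided in the coordinates of Lemma \ref{lem:morse}.

\section{Robustness margins of memoryless controllers}\label{sec:main}

In this section, we first state Proposition \ref{prop:chain}, which treats block (B4) together with two states of (B2). We then derive the main result, Theorem \ref{thm:main}, and express it in terms of the number of inputs in Corollary \ref{cor}.

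A \emph{chain system of order $N$} is a system
\begin{equation}\label{chain}
\begin{aligned}
\xi^+&=(\hat A+\Delta\hat C)\xi+\hat Bv,\qquad |\Delta(i,j)|\le r,\\
z_1^+&=z_2,\qquad z_2^+=w,
\end{aligned}
\end{equation}
where $\xi\in\R^N$, $z\in\R^2$, and $(\hat A,\hat B,\hat C)$ is a block of type (B4).

\begin{proposition}\label{prop:chain}
For every chain system and every $r>0$, there is a continuous homogeneous feedback $(v,w)=\kappa(\xi,z)$ that makes \eqref{chain} uniformly exponentially stable and satisfies $|v|\le L_0|\xi|$ for some constant $L_0$. If $N=1$, then $\kappa$ can be chosen independent of $z_1$.
\end{proposition}

The proof is given in Section \ref{sec:chain}.

\begin{theorem}\label{thm:main}
Consider the uncertain plant \eqref{plant}.

a) Suppose that \eqref{Z} holds and $\dim\cR\ge2$. Then, for every $r>0$, there is a feedforward ReLU network $\pi$, with two hidden layers and zero biases, such that $u=\pi(x)$ makes \eqref{plant} uniformly exponentially stable. The same is true if \eqref{Z} holds, $\dim\cR=p=1$ and $CB\ne0$.

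b) Suppose that \eqref{Z} fails or $\dim\cR=0$. Then, for all sufficiently large $r$, no map $\pi:\R^n\to\R^m$, continuous or not, robustly stabilizes \eqref{plant}.
\end{theorem}

\begin{IEEEproof}
We work in the coordinates of Lemma \ref{lem:morse} and denote the state of (B4) by $\xi$.

a) Let $d=\dim\cR\ge2$. A linear feedback joins the chains of (B2) end to end into one chain with states $\omega_1,\dots,\omega_d$. Take $\kappa$ from Proposition \ref{prop:chain}, for a radius that covers the transformed uncertainty. For $\eta>0$, put
\[
z=\eta(\omega_{d-1},\omega_d),\qquad (v,w)=\kappa(\xi,z).
\]
Apply $v$ to (B4) and $w/\eta$ to the joined chain. This is a continuous homogeneous function of the plant state.

The pair $(\xi,z)$ obeys the closed loop \eqref{chain}, except for a term of size $O(\eta|\xi|)$ in $z^+$. By Lemma \ref{lem:robust} in the Appendix, it decays uniformly and exponentially if $\eta$ is small. The remaining states form a fixed Schur stable linear system whose input is bounded by a multiple of $|(\xi,z)|$. The whole loop is thus uniformly exponentially stable. After returning to the original coordinates, Lemmas \ref{lem:robust} and \ref{lem:relu} allow us to replace the feedback by a network of the stated form.

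If $d=p=1$ and $CB\ne0$, then (B4) has order one. The same argument applies with $z_2=\eta\omega_1$, because $\kappa$ does not use $z_1$.

b) If \eqref{Z} fails, then (B1) is not Schur stable or (B3) is nonempty. In the first case take $\Delta=0$. In the second, take the $\Delta$ that adds twice the output of a chain of (B3) to the first equation of that chain. Either way, the plant has a subsystem that is not Schur stable and that no input can influence.

Now suppose that \eqref{Z} holds and $\dim\cR=0$, so that only (B1) and (B4) can be present. Let $r$ be so large that every transformed $\Delta$ with entries in $[-2,2]$ is allowed, and suppose that $\pi$ is robustly stabilizing. Run the loop with $\Delta=0$ from a state that is zero in (B1) and has $\hat C\xi(0)\ne0$. Choose this state so small that the trajectory stays in the common neighborhood of attraction.

The state of (B1) remains zero, and each entry of $\xi(t)$ is an entry of $\hat C\xi(t')$ for some $t'\ge t$. Since $\xi(t)\to0$, the sequence $|\hat C\xi(t)|$ attains a positive maximum at some time $t_0$. Therefore
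\[
|\xi(t_0)-\xi(t_0+1)|\le2|\hat C\xi(t_0)| .
\]
Hence there is a $\Delta$, with entries in $[-2,2]$ and zero rows in (B1), that adds exactly $\xi(t_0)-\xi(t_0+1)$ to the successor of $\xi(t_0)$. For that plant, the state reached at time $t_0$ is a nonzero equilibrium in the neighborhood of attraction, a contradiction.
\end{IEEEproof}

\begin{corollary}\label{cor}
The following statements hold for \eqref{plant}.

a) If $m\le p$, the margin of the class of all memoryless maps is finite for every $(A_0,B)$.

b) If $m>p$ and $n\ge p+2$, the margin of feedforward ReLU networks is infinite for Lebesgue almost every $(A_0,B)$.

c) If $m\ge p+2$, the margin of feedforward ReLU networks is infinite if and only if \eqref{Z} holds. This is equivalent to the stabilizability of $(A_0+\Delta C,B)$ for every $\Delta\in\R^{n\times p}$.
\end{corollary}

\begin{IEEEproof}
Under \eqref{Z}, block (B2) has $m-p$ chains. This gives a) and the first equivalence in c). Multiplying the matrix in \eqref{Z} on the left by $[I\;\;{-\Delta}]$ shows that \eqref{Z} implies stabilizability for every $\Delta$. The converse was shown in the proof of Theorem \ref{thm:main}.

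For b), order the states so that $C=[I\;\;0]$, and partition $A_0$ and $B$ with leading blocks of size $p\times p$. For almost all data, $B_{11}$ is invertible and the pair
\[
\big(A_{22}-B_{21}B_{11}^{-1}A_{12},\;B_{22}-B_{21}B_{11}^{-1}B_{12}\big)
\]
is controllable. This pair describes the motions with $Cx\equiv0$, so $\dim\cR=n-p\ge2$. Eliminating the invertible blocks $I$ and $B_{11}$ reduces \eqref{Z} to the Hautus test for the same pair.
\end{IEEEproof}

\begin{remark}
Theorem \ref{thm:main} leaves one case undecided: \eqref{Z} holds, $\dim\cR=1$, and either $p\ge2$ or $CB=0$. This can occur only when $m=p+1$. Part a) also covers interval matrices in which only some entries of the $p$ columns are uncertain, since these are subfamilies of \eqref{plant}. Part b) concerns entire columns.
\end{remark}

\begin{remark}
If \eqref{Z} holds for all $|\lambda|\ge\gamma$, where $0<\gamma<1$, then the decay rate in part a) can be prescribed to be $\gamma$. To see this, apply the theorem to $A_0/\gamma$ and $r/\gamma$, and multiply the network by $\gamma$. The loop is also input-to-state stable with respect to additive process and measurement noise, because it is globally Lipschitz and halves the norm of the state in a fixed number of steps. Large transients cannot be avoided: the proof of Proposition \ref{prop:limits} shows that every controller has $c_0\ge r$.
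\end{remark}

\section{Stabilization of chain systems}\label{sec:chain}

This section proves Proposition \ref{prop:chain} by induction on $N$, in steps of two. We may assume $r\ge1$. For $N=0$, take $w=0$. The next lemma provides the other base case.

\begin{lemma}\label{lem:one}
Proposition \ref{prop:chain} holds for $N=1$.
\end{lemma}

\begin{IEEEproof}
The plant is $\xi^+=\delta\xi+v$ with $|\delta|\le r$. Put $\mu=1/(12r)$. Let $g$ be the piecewise affine function through the points
\[
(0,5r),\,(\mu,-r),\,(2r,-r),\,(4r,r),\,(6r,-r),\,(7r,5r),
\]
with $g=5r$ outside $[0,7r]$ and at infinity. Set
\[
v=g(\xi/z_2)\,\xi,\qquad w=\xi,
\]
with $v=0$ when $\xi=0$. This feedback is continuous and homogeneous, and $|v|\le5r|\xi|$. Once $\xi$ vanishes, it stays zero. Until then, the ratios $\lambda_t=\xi(t)/\xi(t-1)$, $t\ge1$, lie in $[-2r,6r]$ and satisfy $\lambda_{t+1}=\delta+g(\lambda_t)$. Consequently:
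\begin{itemize}
\item if $\lambda_t<0$, then $\lambda_{t+1}=\delta+5r$ and $\lambda_{t+2}=0$;
\item if $\mu\le\lambda_t\le2r$, then $\lambda_{t+1}\le0$;
\item if $\lambda_t>2r$, then $\lambda_{t+1}\le2r$.
\end{itemize}
Thus one of any two consecutive ratios is at most $2r$. If it lies in $(0,\mu)$, the product of the two has modulus at most $6r\mu=1/2$. Otherwise $\xi$ vanishes within three further steps. Uniform exponential stability follows.
\end{IEEEproof}

The induction step works as follows. Two coordinates are made into a strongly unstable oscillator. While the oscillator is nearly at rest, the other coordinates follow a stable loop of order $N-2$. Otherwise the oscillation is transferred to $z$, which becomes much larger than $\xi$ and then decays at a fixed rate. The ratio $|z|/|\xi|$ then selects among candidate gains, and it cannot fall past the range assigned to a correct gain.

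\begin{lemma}\label{lem:step}
Let $N\ge2$. If Proposition \ref{prop:chain} holds for order $N-2$, then it holds for order $N$.
\end{lemma}

\begin{IEEEproof}
The proof has five steps: i) we introduce coordinates; ii) we define the feedback; iii)--v) we follow an arbitrary trajectory through three successive phases.

\smallskip
i) \emph{Coordinates.}
Remove the last state of some chain and call it $y_2$. From what remains, remove the last state of some chain and call it $y_1$. The remaining states $\xi'$, with the corresponding submatrix of $\Delta$, define a chain system of order $N-2$. Let $(\kappa'_v,\kappa'_w)(\xi',z)$ be a feedback given for it by the induction hypothesis.

If $y_j$ acts as the input of a chain of $\xi'$, let $k_j(\xi',z)$ be the corresponding component of $\kappa'_v$. Otherwise let $k_j=0$. There are two cases:
\begin{itemize}
\item[(A)] $y_1$ and $y_2$ come from the same chain. Then $k_2=0$. We denote the input of this chain by $v_2$ and put $\vartheta=1/R$.
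\item[(B)] They come from different chains. We denote the inputs of these chains by $v_1,v_2$ and put $\vartheta=1$.
\end{itemize}
The constants $R\ge4$ and $\varepsilon\in(0,1/8]$ will be chosen below. Define
\begin{gather*}
e=\big(y_1-k_1,\;\vartheta(y_2-k_2)\big),\qquad c=\varepsilon\,(z_1,\;z_2/R),\\
s=e+c,\qquad \rho=|(\xi',e)|,\qquad a=\frac{|s|}{\rho},\qquad h=\frac{|z|}{|\xi|}.
\end{gather*}
Throughout the proof, the constants in $O(\cdot)$ are independent of $\varepsilon$, $R$, $\Delta$ and the state. By the induction hypothesis, $k_j=O(|\xi'|)$, and so
\begin{equation}\label{norms}
\rho=O(|\xi|),\quad \vartheta|\xi|=O(\rho),\quad |\xi|=O(\rho+R|e_2|).
\end{equation}
When $\xi=0$ and $z\ne0$, we set $a=h=\infty$.

\smallskip
ii) \emph{The feedback.}
Let $\chi(t)=\min(1,[t-1]_+)$. We combine two laws.

\emph{Law I.} Put $\beta=\chi(a/\varepsilon)$. The chains that were not shortened receive their components of $\kappa'_v$. In case (B), set $v_1=Re_2$. In both cases, set
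\[
v_2=-(1-\beta)\frac{R}{\vartheta}s_1,\qquad
w=(1-\beta)\kappa'_w-\beta\frac{R^2}{\varepsilon}s_1 .
\]
Whenever $y_j$ drives a chain of $\xi'$ or is an output, we have $y_j-k_j=e_j$. Thus, under Law I, $(\xi')^+$ differs by $O(|e|)$ from its value in the closed loop of order $N-2$. In particular, $(\xi')^+$ and $k_j^+$ are $O(\rho)$, regardless of $z^+$. Also $\varepsilon\kappa'_w/R=O(|\xi'|+|c|)=O(\rho+|s|)$. Substitution gives
\begin{equation}\label{lawI}
\begin{aligned}
(\xi')^+&=O(\rho),\qquad e_1^+=Re_2+O(\rho),\\
e_2^+&=-(1-\beta)Rs_1+O(\rho),\\
s^+&=RJs+O(\rho+|s|),
\end{aligned}
\end{equation}
where $J(s_1,s_2)=(s_2,-s_1)$.

\emph{Law II.} For a block of type (B4), the matrix in \eqref{Z} is invertible for every $\lambda$. Hence every pair $(\hat A+\Delta\hat C,\hat B)$ is controllable and has a deadbeat gain. By continuity and compactness, there are gains $K_1,\dots,K_M$ and a constant $C_0\ge1$ such that each $\Delta$ has an index $j$ with
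\begin{equation}\label{gains}
\|(\hat A+\Delta\hat C+\hat BK_j)^t\|\le C_02^{-t},\qquad t\ge0 .
\end{equation}
Let $\Lambda\ge1$ bound $\|\hat A+\Delta\hat C+\hat BK_i\|$ for all $i$ and $\Delta$. Put $\Gamma=4\Lambda$ and $W=2\Lambda C_0$. None of these constants depends on $\varepsilon$ or $R$.

Since $|s|\ge\varepsilon|z|/R-\rho$, there is $H_0=H_0(\varepsilon,R)$ such that
\begin{equation}\label{H0}
h\ge H_0\quad\Longrightarrow\quad a\ge R .
\end{equation}
Put $H=2\Gamma^4H_0$ and $I_j=[2HW^{2j-1},\,2HW^{2j}]$. Let $K(h)$ be a continuous function with values in the convex hull of the gains, equal to $K_j$ on $I_j$ and to $K_M$ above $I_M$. With $\sigma=\chi(h/H)$, Law II is $v=K(h)\xi$ and
\begin{equation}\label{lawII}
w=R^2[-z_1]_++\frac\sigma2[z_2]_+-R^2\big[z_1-2\sigma[z_2]_+\big]_+ .
\end{equation}
If $\sigma=0$ or $z_2\le0$, this reduces to $w=-R^2z_1$.

The feedback $\kappa$ is the convex combination of the two laws with weight $\chi(h/H_0)$ on Law II, and $\kappa(0)=0$. Law I is used only where $|z|\le2H_0|\xi|$. It follows that $\kappa$ is continuous and homogeneous, and that $|v|\le L_0|\xi|$ for some $L_0$.

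We fix $\varepsilon$ in step iii), and then take $R$ large enough for steps iv) and v). Consider any $\Delta$ and any trajectory, up to the time, if there is one, at which it reaches the origin.

\smallskip
iii) \emph{The state decays while $a\le\varepsilon$.}
Here Law I applies with $\beta=0$, so $w=\kappa'_w$. From $|e|\le|s|+|c|\le\varepsilon(|\xi'|+|e|+|z|)$ we obtain
\[
|e|\le4\varepsilon|(\xi',z)| .
\]
Thus $(\xi',z)$ follows the closed loop of order $N-2$ with relative error $O(\varepsilon)$. Fix $\varepsilon$ so small that Lemma \ref{lem:robust} applies. By \eqref{norms}, the full state then obeys a uniform exponential bound before the first time $t_1$ at which $a>\varepsilon$. If there is no such time, nothing more is needed.

\smallskip
iv) \emph{Within a bounded time after $t_1$, we have $h>H$.}
Take $R$ so large that each $O$-term in \eqref{lawI} is at most $R|s|/10$ whenever $a\ge\varepsilon/2$. Write $q=|e_2|/|s|$. Under Law I and for such $a$, \eqref{lawI} gives
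\begin{equation}\label{aq}
|s^+|\ge0.9R|s|,\qquad q^+\le2,\qquad a^+\ge\frac{0.9}{q+1.2}.
\end{equation}
At time $t_1$ we have $q<1/\varepsilon$. As long as Law I applies, it follows that $a\ge\varepsilon/2$ at time $t_1+1$, and that $a\ge1/4$ from time $t_1+2$ on.

Put $\tilde\rho=\rho+\sqrt R\,|e_2|$ and $b=|s|/\tilde\rho$, so that
\[
a/(1+\sqrt R)\le b\le a .
\]
We claim that, for large $R$,
\begin{equation}\label{double}
a\ge1/4\ \text{ and }\ h\le H\quad\Longrightarrow\quad b^+\ge2b .
\end{equation}
Indeed, $\beta=1$ and $\sigma=0$ at such a state. All components of $v$ are then $O(|\xi|)$, except for $v_1=O(|\xi|+R|e_2|)$ in case (B), which enters only $y_1^+$. Hence $e_2^+=O(\vartheta|\xi|)=O(\rho)$ and $\rho^+=O(\rho+R|e_2|)$. Therefore
\[
\tilde\rho^+=O(\sqrt R\,\tilde\rho).
\]
If $h\le H_0$, then $|s^+|\ge0.9R|s|$ by \eqref{aq}. If $h>H_0$, then $w=-R^2z_1+O(R^2\rho/\varepsilon)$, so $c^+=RJc+O(R\rho)$. Together with $e^+=O(R\rho)$ and \eqref{H0}, this gives $s^+=RJs+O(|s|)$. In both cases $|s^+|\ge R|s|/2$ for large $R$, and \eqref{double} follows.

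While $b<1$, Law I applies, because $h\ge H_0$ would give $b\ge R/(1+\sqrt R)\ge1$. So, until $b$ reaches $1$, it is at least $1/(4+4\sqrt R)$ at time $t_1+2$ and at least doubles at each later step. Once $b\ge1$, we have $a\ge1$, and the doubling continues for as long as $h\le H$. By \eqref{norms}, $b$ is bounded on $\{h\le H\}$. Hence $h>H$ at some time $\tau\ge t_1$, with $\tau-t_1$ bounded independently of $\Delta$ and the trajectory.

\smallskip
v) \emph{The state decays after $\tau$.}
Law II applies whenever $h\ge H/\Gamma^4$, and it satisfies
\begin{equation}\label{drop}
|\xi^+|\le\Lambda|\xi|,\qquad |z^+|\ge|z|/4,\qquad h^+\ge h/\Gamma .
\end{equation}
The second inequality is clear if $|z_2|\ge|z|/4$. Otherwise $|z_1|>4|z_2|$, and \eqref{lawII} gives $|w|\ge|z_1|/4$.

Let $t_2\in[\tau,\infty]$ be the first time from $\tau$ on at which $z_2\le0$. For $\tau<t\le t_2-2$, the numbers $z_1$, $z_2$ and $w$ are all positive. We show by induction that $h>H$ at these times. If $h(t-1)>H$, then Law II applies at time $t$ by \eqref{drop}. Since $z_1>0$ and $w>0$, we must have $\sigma>0$, that is, $h(t)>H$. Moreover, \eqref{lawII} gives $w\le z_2/2$. On this interval, therefore, $z$ decays at rate $1/2$ and $|\xi|\le|z|/H$. This settles the case $t_2=\infty$.

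Suppose that $t_2<\infty$. Then $h(t_2)\ge H/\Gamma^2$, and $w=-R^2z_1$ at that time. So at a time $t_3\in\{t_2,t_2+1\}$ we have
\[
z(t_3)=-(\alpha_1,\alpha_2),\quad \alpha_1,\alpha_2\ge0,\quad h(t_3)\ge H/\Gamma^3 .
\]
Law II applies at the times $t_3$ and $t_3+1$, and it gives
\begin{align*}
z(t_3+1)&=(-\alpha_2,\;R^2\alpha_1),\\
z(t_3+2)&=R^2\big(\alpha_1,\;\alpha_2+\tfrac12\sigma(t_3+1)\,\alpha_1\big).
\end{align*}
Require $R^2>2\Gamma^5W^{2M}$. If $\alpha_1>2\alpha_2$, then $h(t_3+1)\ge R^2H/\Gamma^4\ge2H$, and so $\sigma(t_3+1)=1$. Whether or not $\alpha_1>2\alpha_2$, we conclude that $z(t_3+2)$ lies in the cone
\[
\mathcal K=\{z:\ 0\le z_1\le2z_2\}.
\]
Furthermore, $|z(t_3+2)|\ge R^2|z(t_3)|$. Thus $h(t_3+2)\ge R^2H/\Gamma^5$, which lies above all the intervals $I_j$.

If $z\in\mathcal K$ and $h\ge2H$, then $z^+=(z_2,z_2/2)\in\mathcal K$ and $|z^+|\ge|z|/2$. Let $j$ satisfy \eqref{gains} for the actual $\Delta$. We claim that $h\ge\min I_j$ at all times after $t_3+2$.

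Suppose not. Let $t$ be the first time at which this fails, and let $t'<t$ be the last earlier time at which $h>\max I_j$. Then $h(t'+1)>\max I_j/(2\Lambda)$, and the gain $K_j$ is used at the times $t'+1,\dots,t-1$. By \eqref{gains},
\[
h(t)\ge\frac{h(t'+1)}{C_0}>\frac{\max I_j}{W}=\min I_j ,
\]
a contradiction. Hence $|z|$ is halved at every step from time $t_3+3$ on, and $|\xi|\le|z|/(2H)$.

Every trajectory thus consists of at most three intervals, each with a uniform exponential bound, and a uniformly bounded number of other steps. Each of those steps multiplies the norm of the state by a bounded factor. This proves uniform exponential stability.
\end{IEEEproof}

Lemmas \ref{lem:one} and \ref{lem:step}, together with the case $N=0$, prove Proposition \ref{prop:chain}.

\section{Examples}\label{sec:ex}

\subsection{Two states with one uncertain column}

Consider
\[
x_1^+=\delta_1x_1+u_1,\qquad x_2^+=\delta_2x_1+u_2,\qquad |\delta_i|\le r,
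\]
with $r\ge1$. Let $g$ be as in Lemma \ref{lem:one}. For small $\eta>0$, the proof of Theorem \ref{thm:main} gives the explicit stabilizing law
\[
u_1=g\big(x_1/(\eta x_2)\big)\,x_1,\qquad u_2=x_1/\eta ,
\]
which can be replaced by a ReLU network. By Proposition \ref{prop:limits}, no tanh network and no linear time-invariant controller succeeds for $r>2$, and the LMIs of \cite{zhang} certify no network for $r\ge1$. The ratio between the true and the certified margin of a ReLU loop is therefore unbounded already in dimension two.

\subsection{Mass-spring-damper with uncertain stiffness}

Consider the system of $n_c\ge2$ carts, each with its own force input, that serves as an example in \cite{zhang}. Discretize it by the forward Euler method. Assume that the masses, the dampers and the springs attached to one cart are known. All other stiffness constants may lie in arbitrary bounded intervals.

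The uncertainty is confined to the position columns of the other carts, so $p=n_c-1$ and $m=n_c$. A linear feedback and a change of coordinates turn the nominal plant into $n_c$ chains of length two. Of these, $p$ belong to (B4) and one belongs to (B2). Hence \eqref{Z} holds and $\dim\cR=2$. By Theorem \ref{thm:main}, one feedforward ReLU network stabilizes the entire family, with the position and velocity of a single cart serving as its memory.

\section{Conclusion}\label{sec:concl}

This paper examined constant interval uncertainty in entire columns of the state matrix, with a known input matrix. Under the rank condition \eqref{Z}, two controllable states that the uncertainty does not read give feedforward ReLU networks an infinite margin. If the rank condition fails or there is no such state, the margin of all memoryless maps is finite. For generic plants with $n\ge p+2$, the exact threshold is $m=p+1$. The remaining case with one such state, uncertainty in the input matrix, and the trade-off between radius, overshoot and network size are left open.

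\appendix

The following two facts are standard. Proofs are included for completeness.

\begin{lemma}\label{lem:robust}
Let $f_\Delta(x)$ be jointly continuous and homogeneous in $x$, with $\Delta$ in a compact set. Suppose that $x^+=f_\Delta(x)$ is uniformly exponentially stable. Then there are $\eta,c_0>0$ and $\gamma\in(0,1)$ with the following property. For each $\Delta$, every finite or infinite sequence with $|x^+-f_\Delta(x)|\le\eta|x|$ satisfies $|x(t)|\le c_0\gamma^t|x(0)|$.
\end{lemma}

\begin{IEEEproof}
Choose $t_0$ such that $t_0$ unperturbed steps reduce the norm by a factor of at least $4$. By uniform continuity on compact sets, there is $\eta>0$ such that $t_0$ perturbed steps map every unit vector to a vector of norm at most $1/2$. Homogeneity extends this to all initial states. Since each single step has bounded gain, the claim follows.
\end{IEEEproof}

\begin{lemma}\label{lem:relu}
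Let $\kappa:\R^n\to\R^m$ be continuous and homogeneous, and let $\eta>0$. There is a ReLU network $\pi$, with two hidden layers and zero biases, such that $|\pi(x)-\kappa(x)|\le\eta|x|$ for all $x$.
\end{lemma}

\begin{IEEEproof}
Write $|x|_1=\sum_j|x_j|$. Finite sums $\sum_i\alpha_i[\omega_i^\top x+b_i]_+$ are uniformly dense in the continuous functions on any compact set \cite{leshno}. Choose one within $\eta/n$ of $\kappa$ on $\{|x|_1=1\}$, and put
\[
\pi(x)=\sum_i\alpha_i\big[\omega_i^\top x+b_i|x|_1\big]_+ .
\]
The error bound follows from homogeneity. Both $x$ and $|x|_1$ are linear functions of the first-layer outputs $[\pm x_j]_+$, so $\pi$ has the required form.
\end{IEEEproof}

\end{document}
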